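# The graphical relaxation: A short proof of the Naddef–Rinaldi facet theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naddef and Rinaldi proved that, for $n\ge 4$, a nontrivial facet of the *Symmetric Traveling Salesman Polytope* (STSP($n$)) lies in exactly $n+1$ facets of its *graphical relaxation* (GTSP($n$)), and that $n$ of these are defined by the degree inequalities. We give a short, self-contained proof. By lifting each degree constraint separately, we obtain $n+1$ valid inequalities and $n+1$ tours such that the matrix of slacks is the identity. This yields an interpolation formula, which shows both that these inequalities define facets and that no other facet contains the given one. The proof needs no classification of the facets of GTSP($n$), no normal form for inequalities, and no previously known facet. The case of trivial facets and the uniqueness of the tight triangular form of a nontrivial facet follow in a few lines.

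*Key words:* Symmetric traveling salesman problem, graphical traveling salesman problem, polyhedron, facet, lifting.

## 1. Introduction and notation

Let $n\ge 4$, and let $K_n=(V_n,E_n)$ be the complete graph with node set $V_n=\{1,\dots,n\}$. We identify a family of edges, in which repetitions are allowed, with its vector of multiplicities in $\mathbb R^{E_n}$. The unit vector of the edge $(u,v)$ is written $\chi^{uv}$, and $x(\delta(u))$ is the sum of the components of $x$ over the edges incident with $u$.

A *tour* is a family of edges that forms a connected multigraph on $V_n$ with all degrees even. It is a *Hamiltonian cycle* if all degrees are 2. It is *almost Hamiltonian in $u$* if $u$ has degree 4 and all other nodes have degree 2. The polytope STSP($n$) is the convex hull of the Hamiltonian cycles, and the polyhedron GTSP($n$) is the convex hull of the tours.

We write inequalities as $f\ge0$, where $f(x)=ax-a_0$ is an affine function. If $f\ge 0$ is valid for a polyhedron, the points of the polyhedron where $f$ vanishes form the face that it *defines*. A *facet* is a nonempty face whose dimension is one less than that of the polyhedron. A proper face that contains a facet is equal to it. The *degree inequalities* are $g_u\ge0$, where

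$$g_u(x)=\tfrac12\,x(\delta(u))-1,\qquad u\in V_n .$$

Every tour satisfies them, and only the Hamiltonian cycles satisfy all of them with equality. Hence

$$\mathrm{STSP}(n)=\{x\in \mathrm{GTSP}(n)\mid g_1(x)=\dots=g_n(x)=0\}. \tag{1.1}$$

A facet of STSP($n$) is *trivial* if it is defined by $x_e\ge0$ for some edge $e$. If $F$ is a nontrivial facet, then *each edge $e$ belongs to a Hamiltonian cycle in $F$*. Otherwise $F$ would be contained in, and so equal to, the proper face defined by $x_e\ge0$.

The polyhedron GTSP($n$) was studied in Cornuéjols, Fonlupt and Naddef (1985), where it is shown to be full dimensional and to have facets defined by the degree inequalities. Its use as a relaxation of STSP($n$) rests on Theorem 2.12 of Naddef and Rinaldi (1993): a nontrivial facet of STSP($n$) lies in the $n$ degree facets of GTSP($n$) and in exactly one other. Besides the results just quoted and the dimension of STSP($n$), their treatment has three parts:

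(a) a classification of all facet-defining inequalities for GTSP($n$) as trivial, degree or *tight triangular* (their Proposition 2.2);

(b) the existence and uniqueness of a tight triangular form (their Lemma 2.7);

(c) a linear independence computation for $|E_n|$ tours, showing that this form defines a facet of GTSP($n$) (their Theorem 2.11).

The shortest earlier proof known to us is the one sketched in Theis (2014, Section 4.1). It is built on a six-part lemma that contains versions of (a), (b) and (c), and the degree facets and the dimension of STSP($n$) are taken from the literature.

The proof given here uses none of (a), (b) and (c), and it does not assume that the degree inequalities define facets. We start from an arbitrary inequality defining the given facet, choose for each node an almost Hamiltonian tour of least slack, and use these slacks as lifting coefficients. The lifted inequality and the $n$ degree inequalities are then treated all alike, through the single identity (2.4).

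Several ingredients are borrowed. The detours of Section 2 are the negatives of the shortcuts of Naddef and Rinaldi (1993). The use of one almost Hamiltonian tour per node is also theirs, as is the derivation of a triangle inequality by adding a detour to a tight tour. Lifting goes back to Padberg (1973), and lifting coefficients that can be computed independently of each other are studied in Wolsey (1977) and in Gu, Nemhauser and Savelsbergh (2000). Naddef and Pochet (2001) lift the slacks of subtour elimination inequalities, and Theis (2014) views the passage from STSP($n$) to GTSP($n$) as a lifting. Our two lemmas are known facts, which we prove in full. The contribution is the proof of Theorem 2.3.

Section 2 contains the whole proof. In Section 3, which is not needed for it, we treat the trivial facets and recover the tight triangular form.

## 2. The facets of GTSP containing a facet of STSP

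For a node $u$ and an edge $e=(v,w)$ not incident with $u$, the *detour of $e$ through $u$* is the vector

$$d_{u,e}=\chi^{uv}+\chi^{uw}-\chi^{vw}.$$

If a Hamiltonian cycle $H$ contains $e$, then $H+d_{u,e}$ is a tour almost Hamiltonian in $u$. For distinct nodes $u,v,w$ we have

$$d_{u,(v,w)}+d_{v,(u,w)}=2\chi^{uv}. \tag{2.1}$$

The first lemma is a form of the dimension formula for STSP($n$) (see Grötschel and Padberg (1979) and Berenguer (1979)). The second is the classical shortcut argument.

**Lemma 2.1.** *An affine function $f(x)=ax-a_0$ that vanishes on* STSP($n$) *is a linear combination of $g_1,\dots,g_n$.*

**Proof.** Fix a node $u$. Any two edges $e,e'$ of $K_n-u$ lie on a common Hamiltonian cycle $C$ of $K_n-u$. Both $C+d_{u,e}$ and $C+d_{u,e'}$ are Hamiltonian cycles of $K_n$, so the number $\mu_u=a\,d_{u,e}$ does not depend on $e$. By (2.1), $a(u,v)=\frac12(\mu_u+\mu_v)$ for every edge $(u,v)$. Thus $f-\sum_u\mu_ug_u$ is constant, and it is zero on STSP($n$). □

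**Lemma 2.2.** *If $f(x)=ax-a_0$ is nonnegative on* STSP($n$) *and $a\,d_{u,e}\ge0$ for every detour, then $f$ is nonnegative on* GTSP($n$).

**Proof.** The lengths $a_e$ satisfy the triangle inequality, and they are nonnegative by (2.1). Given a tour $T$, follow an Euler circuit of $T$ and list the nodes in order of first visit. The resulting Hamiltonian cycle $H$ is no longer than $T$, so $f(T)\ge f(H)\ge0$. □

**Theorem 2.3** (Naddef and Rinaldi). *Let $n\ge4$ and let $F$ be a nontrivial facet of* STSP($n$). *Then exactly $n+1$ facets of* GTSP($n$) *contain $F$. The degree inequalities define $n$ of them, and the intersection of all $n+1$ is $F$.*

**Proof.** Let $s\ge0$ be any inequality that defines $F$ in STSP($n$). Choose a Hamiltonian cycle $T_0\notin F$ and scale $s$ so that $s(T_0)=1$. For each node $u$, let $T_u$ minimize $s$ among the finitely many tours almost Hamiltonian in $u$. Put

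$$g_0=s-\sum_{u=1}^n s(T_u)\,g_u . \tag{2.2}$$

Then $g_0=s$ on STSP($n$), and $g_0=s-s(T_u)\ge0$ on the tours almost Hamiltonian in $u$. In particular, for $0\le i,j\le n$,

$$g_i(T_j)=\begin{cases}1&\text{if } i=j,\\ 0&\text{otherwise.}\end{cases} \tag{2.3}$$

*Validity.* Given a detour $d_{u,e}$, take a Hamiltonian cycle $H\in F$ that contains $e$. Then $g_0(H+d_{u,e})\ge0=g_0(H)$, so $g_0\ge0$ is valid for GTSP($n$) by Lemma 2.2. For $0\le i\le n$, let $G_i$ be the face of GTSP($n$) defined by $g_i\ge0$. These faces are proper and distinct by (2.3), and their intersection is $F$ by (1.1).

*Interpolation.* Let $f$ be an affine function that vanishes on $F$. Then $f-f(T_0)g_0$ vanishes on $F$ and at $T_0$. Since $F$ is a facet, it vanishes on all of STSP($n$). By Lemma 2.1 it is a linear combination of $g_1,\dots,g_n$, and evaluation at $T_1,\dots,T_n$ gives the coefficients:

$$f=\sum_{i=0}^n f(T_i)\,g_i . \tag{2.4}$$

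*Each $G_i$ is a facet.* The face $G_i$ contains $F$ and all $T_j$ with $j\ne i$. By (2.4), every affine function that vanishes on $G_i$ is a multiple of $g_i$. So the affine hull of the proper face $G_i$ is a hyperplane of $\mathbb R^{E_n}$, and $G_i$ is a facet.

*There are no others.* Let $f\ge0$ define a facet $G\supseteq F$ of GTSP($n$). The $T_i$ are tours, so all terms of (2.4) are nonnegative on GTSP($n$), and therefore all of them vanish on $G$. Since $f\neq0$, some $f(T_i)$ is positive. For this $i$ we get $G\subseteq G_i$, and hence $G=G_i$. □

The proof also shows that GTSP($n$) is full dimensional, since it contains $G_i$ and the point $T_i$, which lies off the hyperplane spanned by $G_i$.

## 3. Trivial facets and the tight triangular form

Nontriviality was used only to show that $g_0\ge0$ is valid. For a trivial facet this can be checked directly.

**Corollary 3.1.** *The conclusion of Theorem* 2.3 *holds for every facet $F$ of* STSP($n$), $n\ge4$.

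**Proof.** Let $F$ be defined by $x_e\ge0$. Then $n\ge5$, because STSP(4) is a triangle with only one vertex satisfying $x_e=0$. In the proof of Theorem 2.3 take $s(x)=x_e$.

Fix a Hamiltonian cycle $H\in F$ and a node $u$. Choose an edge $e'$ of $H$ that is not incident with $u$ and, if $u$ is an endpoint of $e$, not incident with the other endpoint either. At most four of the $n$ edges of $H$ are excluded, so $e'$ exists. The tour $H+d_{u,e'}$ avoids $e$, and hence $s(T_u)=0$. Thus $g_0(x)=x_e$, which is nonnegative on GTSP($n$). The rest of the proof is unchanged. □

In our notation, an inequality $cx\ge c_0$ is *tight triangular* in the sense of Naddef and Rinaldi (1993) if $\min_e c\,d_{u,e}=0$ for every node $u$. The next statement contains their Theorem 2.11 and identifies the facet $G_0$.

**Corollary 3.2.** *A nontrivial facet $F$ of* STSP($n$), $n\ge4$, *is defined by a tight triangular inequality, which is unique up to a positive factor. This inequality defines the only facet of* GTSP($n$) *that contains $F$ and is not a degree facet.*

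**Proof.** Let $s(x)=cx-c_0$, $T_u$ and $g_0$ be as in the proof of Theorem 2.3. Put $m_u=\min_e c\,d_{u,e}$ and $h=s-\sum_u m_ug_u$. Adding a detour through $u$ raises $g_u$ by 1 and leaves $g_v$ unchanged for every other node $v$. Hence $h\ge0$ is tight triangular, and it defines $F$ because $h=s$ on STSP($n$).

By Lemma 2.2, $0\le h(T_u)=s(T_u)-m_u$. Conversely, if $e$ attains the minimum $m_u$ and $H\in F$ is a Hamiltonian cycle containing $e$, then $s(T_u)\le s(H+d_{u,e})=m_u$. Therefore $s(T_u)=m_u$ for all $u$, that is, $h=g_0$.

If $s\ge0$ is itself tight triangular, then all $m_u$ are zero and $s=g_0$. So every tight triangular inequality that defines $F$ also defines $G_0$, which by Theorem 2.3 depends only on $F$. Since GTSP($n$) is full dimensional, such an inequality is unique up to a positive factor. □

## References

X. Berenguer, "A characterization of linear admissible transformations for the m-travelling salesmen problem," *European Journal of Operational Research* 3 (1979) 232–249.

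G. Cornuéjols, J. Fonlupt and D. Naddef, "The traveling salesman problem on a graph and some related integer polyhedra," *Mathematical Programming* 33 (1985) 1–27.

M. Grötschel and M. Padberg, "On the symmetric travelling salesman problem I: Inequalities," *Mathematical Programming* 16 (1979) 265–280.

Z. Gu, G.L. Nemhauser and M.W.P. Savelsbergh, "Sequence independent lifting in mixed integer programming," *Journal of Combinatorial Optimization* 4 (2000) 109–129.

D. Naddef and Y. Pochet, "The symmetric traveling salesman polytope revisited," *Mathematics of Operations Research* 26 (2001) 700–722.

D. Naddef and G. Rinaldi, "The graphical relaxation: A new framework for the Symmetric Traveling Salesman Polytope," *Mathematical Programming* 58 (1993) 53–88.

M. Padberg, "On the facial structure of set packing polyhedra," *Mathematical Programming* 5 (1973) 199–215.

D.O. Theis, "On the facial structure of Symmetric and Graphical Traveling Salesman Polyhedra," *Discrete Optimization* 12 (2014) 10–25. Section numbers refer to arXiv:0712.1269.

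L.A. Wolsey, "Valid inequalities and superadditivity for 0–1 integer programs," *Mathematics of Operations Research* 2 (1977) 66–77.
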